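\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\scL}{\mathcal{L}}
\newcommand{\scR}{\mathcal{R}}
\newcommand{\spin}{\{-1,+1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\load}{\mathrm{load}}
\newcommand{\score}{\mathrm{sc}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\fit}{\textsc{sphereFit}}
\newcommand{\refit}{\textsc{doubleFit}}
\newcommand{\ffit}{\textsc{forestFit}}

\title{Optimal Query--Mistake Tradeoffs\\ for Active Link Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many edge signs of a network must be queried in order to predict the others almost as well as the best two-clustering of the nodes. For any connected graph $G=(V,E)$ and any labeling, we show that $\scO(|V|/\eps^2)$ nonadaptive queries suffice to come within a factor $1+\eps$ of the best two-clustering in expectation. For fixed $\eps$, the expected running time is $\scO(|E|)+|V|\log^{\scO(1)}|V|$. With a linear number of queries, the best previous factor on general graphs was $\scO(\log|V|)$. For smaller budgets, we show that $|V|-1+s$ queries give a factor $\scO\bigl(\log(2+|V|/(s+1))\bigr)$. Lower bounds in the $p$-stochastic model match these results at every budget from $|V|-1$ up to order $|V|^{5/3}$.
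\end{abstract}

\section{Introduction}
In a signed network each edge records whether a relationship is friendly or hostile. Link classification is the problem of inferring the unknown signs from those that have been observed. A common inductive bias, which comes from the theory of social balance, is that the nodes form two camps, with mostly positive edges inside a camp and mostly negative edges across. In the active version of the problem, the learner sees the unlabeled graph and chooses which signs to observe.

Cesa-Bianchi, Gentile, Vitale and Zappella \cite{cgvz12,cgvz13} analyzed this problem in a model where each sign of a two-clustering is flipped with probability at most $p$, with arbitrary correlations. A learner that queries few edges cannot avoid about $p|E|$ mistakes, and the ratio of its mistake bound to $p|E|$ is called its optimality factor. Write $n=|V|$. The main result of \cite{cgvz13} is a factor $\scO(k)$ with $n+\scO((n/k)^{3/2})$ queries, so that a constant factor costs order $n^{3/2}$ queries. For arbitrary labelings, \cite{cgvz12} comes within a factor $\scO(\sqrt n)$ of the best two-clustering by querying a constant fraction of the edges.

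Better tradeoffs follow from results on graph metrics. Querying a $(2t-1)$-spanner \cite{ADDJS93} gives a factor $2t$ with $\scO(n^{1+1/t})$ queries. Querying a low-stretch spanning tree, as proposed in \cite{cgvz12}, gives a factor $\scO(\log n\log\log n)$ by \cite{AN19}, and $\scO(\log n)$ by the recent work of Hajiaghayi \cite{Haj26}. The capacity version of the latter result also covers arbitrary labelings. To our knowledge these are the best guarantees available on general graphs. More is known when every pair of nodes may be queried. In that case Ailon, Begleiter and Ezra \cite{ABE14} reach a factor $1+\eps$ with $n\,(\eps^{-1}\log n)^{\scO(1)}$ adaptive queries, and \cite{TM17} studies exact recovery under independent noise. For least squares regression, Chen and Price \cite{CP19} used spectral sparsification to make the number of queries linear in the dimension.

In this paper we determine the tradeoff on general graphs. The best optimality factor achievable with $q$ queries is
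\[
\Theta\Bigl(\log\Bigl(2+\frac{n}{q-n+2}\Bigr)\Bigr)\ \ \text{for } n-1\le q< 2n,
\qquad
1+\Theta\Bigl(\sqrt{\frac nq}\Bigr)\ \ \text{for } 2n\le q\le c_0n^{5/3},
\]
where $c_0>0$ is an absolute constant. Thus a constant factor needs only $1.01n$ queries, and the factor tends to one as soon as $q/n\to\infty$. The upper bounds need no stochastic assumption: they hold for each labeling, relative to its best two-clustering. For fixed $\eps$, the factor $1+\eps$ is obtained in time $\scO(|E|)$ once the average degree exceeds a fixed power of $\log n$.

The spanner and tree methods predict each sign from a single queried path. We instead fit unit vectors to the queried signs and predict from their inner products, without rounding the vectors to a two-clustering. Rounding has to be avoided, because approximating the best two-clustering within any constant factor is hard under the Unique Games Conjecture \cite{Kho02}, and NP-hard according to \cite{OAI26}. Semidefinite relaxations play a similar role in the online prediction of cuts \cite{HKS12}.

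\section{Preliminaries and notation}
The input is a connected, simple, undirected graph $G=(V,E)$ with $n\ge2$ nodes, $m$ edges, and hidden labels $Y_e\in\spin$. A learner selects a query set $E_0\subseteq E$, receives its labels, and predicts the rest. It may use random bits, which are independent of $Y$. We write $M$ for its number of mistakes. A two-clustering is a vector $x\in\spin^V$, and it violates the edge $e=(i,j)$ if $Y_e\ne x_ix_j$. Let $\Delta=\Delta_2(Y)$ be the least number of edges violated by a two-clustering.

A \emph{$p$-stochastic assignment} starts from the labels $x_ix_j$ of some two-clustering and flips a random set of them, each edge being flipped with probability at most $p$. A learner has \emph{optimality factor} $\alpha$ on $G$ if $\E M\le\alpha\,pm$ for all $p\in[0,\frac12)$ and all $p$-stochastic assignments. Such assignments have $\E\Delta\le pm$. Hence a bound $\E M\le\alpha\Delta$ for all $Y$ implies optimality factor $\alpha$.

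\begin{fact}[\cite{cgvz13}]\label{f:lower}
On any graph, there is a $p$-stochastic assignment under which every learner with at most $q$ queries has $\E M\ge p(m-q)$.
\end{fact}
\begin{proof}
Flip the labels independently with probability $p$. Each test edge is then mispredicted with probability at least $p$.
\end{proof}

Our subroutines also run on connected multigraphs with edge weights $c_e>0$. There $M$ and $\Delta$ count edges with their weights. For the input graph, $c\equiv1$. For a weighting $w\ge0$ we put $w(A)=\sum_{e\in A}w_e$ and $L_w=\sum_ew_eb_eb_e^\top$, where $b_e^\top z=z_i-z_j$ for $e=(i,j)$. The effective resistances $R_e=b_e^\top L_c^+b_e$ satisfy $\sum_ec_eR_e=n-1$. The algorithms use estimates $r_e\in[R_e,2R_e]$. We need two known results.
\begin{itemize}
\item[(S1)] Let $\bar R_e\ge R_e$, $K>0$ and $0<\eps\le\frac12$. Keep each edge independently with probability $\pi_e=\min\{1,Kc_e\bar R_e\}$. Put $g_e=c_e/\pi_e$ if $e$ is kept, and $g_e=0$ otherwise. For any fixed signs $\sigma_e$, with probability at least $1-2n\exp(-K\eps^2/3)$,
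\[
-\eps L_c\preceq\sum_e\sigma_e(g_e-c_e)b_eb_e^\top\preceq\eps L_c~.
\]
This is resistance sampling \cite{SS11}, analyzed by the matrix Bernstein inequality \cite{Tro12}. After normalization by $L_c$, the norm of each summand and the total variance are at most $1/K$.
\item[(S2)] For any $g\ge0$ one can find in polynomial time a weighting $\omega\ge0$, supported on $\scO(n)$ edges of the support of $g$, with $L_g\preceq L_\omega\preceq2L_g$ \cite{BSS12}. A randomized algorithm does this in nearly linear time \cite{LS17}.
\end{itemize}
Running times count arithmetic operations and draws from standard distributions at unit cost. All hidden constants are absolute.

\section{Algorithms and their analysis}\label{s:alg}
We begin with the smallest budget. A learner that queries a spanning tree can predict each remaining sign by the product of the signs on the corresponding tree path. Its optimality factor is governed by the average length of these paths \cite{cgvz12}, for which the following bound is known.

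\begin{theorem}[\cite{Haj26}]\label{t:tree}
There is a constant $C_0$ with the following property. Given a connected graph $H$ on $N$ nodes, positive rational edge lengths $\ell$, and a node $a$, one can find in polynomial time a spanning tree $T$ whose distances satisfy
\[
\sum_{(i,j)\in E_H}d_T(i,j)\le C_0\log(2N)\sum_{e\in E_H}\ell_e
\qquad\text{and}\qquad d_T(a,v)\le C_0\,d_H(a,v)\ \text{ for all } v.
\]
\end{theorem}
The first bound is inequality (2) of \cite{Haj26}. The second is the constant distortion from the protected path of that construction, which initially consists of the root alone (Sections 2.1, 3 and 4 there). Among our theorems, only Theorem~\ref{t:forest} depends on this preprint.

To make use of many paths at once, we consider \emph{embeddings} $u=(u_i)_{i\in V}$ of the nodes as unit vectors. To \emph{predict with $u$} is to label each edge $(i,j)$ by $+1$ with probability $(1+\ip{u_i}{u_j})/2$. The expected $w$-weight of the resulting mistakes is the loss
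\[
\scL_{w,Y}(u)=\sum_{e=(i,j)}w_e\,\frac{1-Y_e\ip{u_i}{u_j}}2~.
\]
A two-clustering is a one-dimensional embedding. Minimizing the loss is a semidefinite program, which can be solved within a factor $1+\eps$ in polynomial time. Indeed, a zero optimum is found by a graph search, and a nonzero optimum is at least $1/n$ times the least positive weight.

From now on $x$ is an optimal two-clustering and $F$ is the set of edges it violates, so $c(F)=\Delta$. We measure the distance of $u$ from $x$ by
\[
\delta_e(u)=\tfrac14\|x_iu_i-x_ju_j\|^2\in[0,1],\qquad D_w(u)=\sum_ew_e\delta_e(u)~.
\]
Expanding the square shows that, for any weights $w$ and any labels $Y'$,
\begin{equation}\label{e:excess}
\scL_{w,Y'}(u)-\scL_{w,Y'}(x)=\sum_{e=(i,j)}w_eY'_e\,x_ix_j\,\delta_e(u)~.
\end{equation}

\begin{fact}\label{f:transfer}
For all $u$ and $w$ we have $|\scL_{w,Y}(u)-D_w(u)|\le w(F)$. If $L_c\preceq L_w$, then $D_c(u)\le D_w(u)$.
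\end{fact}
\begin{proof}
The loss of an edge is $\delta_e(u)$ outside $F$ and $1-\delta_e(u)$ on $F$. This gives the first claim. For the second, $4D_w(u)$ is the sum of $z^\top L_wz$ over the coordinate functions $z\in\R^V$ of the map $i\mapsto x_iu_i$.
\end{proof}

The condition $L_c\preceq L_w$ does not involve the labels, so it can be arranged before any query is made. Since $F$ is unknown, we also need every edge to have small expected weight. Randomized sparsifiers with similar guarantees are used in \cite{CP19}. Our proof of the next lemma, given in the appendix with the other longer proofs, uses (S2) as a black box and therefore has a fast implementation.

\begin{lemma}\label{l:sparse}
There is a constant $C_1$ such that one can draw, in expected polynomial time, a weighting $w$ that always has at most $C_1n$ nonzero entries, always satisfies $L_c\preceq L_w$, and has $\E w_e\le80c_e$ for every $e$.
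\end{lemma}

This leads to our basic algorithm, \fit\ (Figure~\ref{fig:fit}).

\begin{figure}[h!]
\hrule\smallskip
\fit
\begin{enumerate}\itemsep0pt
\item Draw $w$ as in Lemma~\ref{l:sparse}, and query the edges with $w_e>0$.
\item Find an embedding $u$ that minimizes $\scL_{w,Y}$ within a factor $2$.
\item Predict with $u$.
\end{enumerate}
\hrule
\caption{\label{fig:fit}The algorithm \fit.}
\end{figure}

\begin{theorem}\label{t:fit}
On any connected weighted multigraph and any labeling, \fit\ queries at most $C_1n$ edges and satisfies $\E M\le\E\scL_{c,Y}(u)\le241\Delta$.
\end{theorem}
\begin{proof}
We have $\scL_{w,Y}(u)\le2\scL_{w,Y}(x)=2w(F)$. By Fact~\ref{f:transfer},
\[
\scL_{c,Y}(u)\le\Delta+D_c(u)\le\Delta+D_w(u)\le\Delta+w(F)+\scL_{w,Y}(u)\le\Delta+3w(F)~.
\]
Finally, $\E w(F)\le80\Delta$.
\end{proof}

\subsection{Refinements}
We first bring the constant down to $1+\eps$. The algorithm \refit\ (Figure~\ref{fig:refit}) treats the predictions of \fit\ as provisional labels and checks them on an independent sample. Each error it finds is corrected and reweighted, so that $c'_eY'_e$ is an unbiased estimate of $c_eY_e$ under independent sampling. This is the difference estimator of survey sampling \cite{CSW76}. Both query sets can be drawn before any label is seen.

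\begin{figure}[h!]
\hrule\smallskip
\refit$(\eps)$\qquad Parameter: $0<\eps\le\frac12$.
\begin{enumerate}\itemsep0pt
\item Run \fit, and use its embedding to predict a sign $Z_e$ for every edge.
\item Put each edge in $S$ independently with probability $\pi_e=\min\{1,c_er_e/\eps^2\}$. Redraw until $|S|\le4n/\eps^2$, then query $S$.
\item If $e\in S$ and $Y_e\ne Z_e$, set $Y'_e=Y_e$ and $c'_e=c_e(2/\pi_e-1)$.\\ Otherwise set $Y'_e=Z_e$ and $c'_e=c_e$.
\item Find an embedding $u$ that minimizes $\scL_{c',Y'}$ within a factor $1+\eps$, and predict with $u$.
\end{enumerate}
\hrule
\caption{\label{fig:refit}The algorithm \refit.}
\end{figure}

The sample $S$ is a logarithmic factor too small for (S1) to apply. The next inequality replaces (S1). It uses the fact that the vectors have unit length, and it has no dependence on their dimension or on $n$.

\begin{lemma}\label{l:dev}
Let $(\eta_e)_{e\in E}$ be independent random variables with mean zero and finite variance. For every $\lambda>0$,
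\[
\E\sup_u\Bigl[\sum_e\eta_e\delta_e(u)-\lambda D_c(u)\Bigr]\le\frac{481}{\lambda}\sum_eR_e\,\E\eta_e^2~,
\]
where the supremum is over all embeddings.
\end{lemma}

\begin{theorem}\label{t:refit}
On any connected weighted multigraph and any labeling, $\refit(\eps)$ queries at most $C_1n+4n/\eps^2$ edges and satisfies
\[
\E M\le\E\scL_{c,Y}(u)\le\bigl(1+\scO(\eps)\bigr)\Delta~.
\]
\end{theorem}

Next we treat budgets below $C_1n$. As in the algorithm \textsc{treeletStar} of \cite{cgvz13}, we query a forest, contract its trees, and run another learner on the result. The forest must now be chosen so that no edge influences many predictions. Given a rooted spanning forest and an edge $f=(i,j)$ of $G$, let $P_f$ be the forest path from $i$ to $j$ if they lie in the same tree. Otherwise let $P_f$ be the union of their paths to their roots. Put $\load(e)=|\{f\in E:e\in P_f\}|$.

\begin{lemma}\label{l:forest}
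For every integer $k\ge2$ one can draw, in expected polynomial time, a rooted spanning forest of $G$ with at most $1+6n/k$ trees such that $\E\,\load(e)=\scO(\log k)$ for every edge $e$.
\end{lemma}

Forests attached to a small core appear in M\k{a}dry's $j$-trees \cite{Mad10}. The point of Lemma~\ref{l:forest} is that the load does not depend on $n$. The resulting algorithm is \ffit\ (Figure~\ref{fig:forest}).

\begin{figure}[h!]
\hrule\smallskip
\ffit$(s)$\qquad Parameter: an integer $s\ge0$.
\begin{enumerate}\itemsep0pt
\item Draw the forest of Lemma~\ref{l:forest} with $k=\lfloor12C_1n/(s+1)\rfloor+2$, and query its edges.
\item Let $y_i$ be the product of the signs on the path from $i$ to its root. Predict $y_iy_j$ on each edge $(i,j)$ with both ends in one tree.
\item If there are several trees, contract each of them, deleting loops and keeping parallel edges. Run \fit\ on this multigraph with the labels $Y^*_f=y_iY_fy_j$, where $f=(i,j)$. If it outputs $\widehat Y^*_f$, predict $y_i\widehat Y^*_fy_j$.
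\end{enumerate}
\hrule
\caption{\label{fig:forest}The algorithm \ffit. Its query set does not depend on the labels.}
\end{figure}

\begin{theorem}\label{t:forest}
For any input graph, any labeling and any integer $s\ge0$, $\ffit(s)$ queries at most $n-1+s$ edges and satisfies
\[
\E M=\scO\Bigl(\log\Bigl(2+\frac n{s+1}\Bigr)\Bigr)\Delta~.
\]
\end{theorem}

Theorems~\ref{t:refit} and~\ref{t:forest} give $\E M\le\bigl(1+\scO(\sqrt{n/q})\bigr)\Delta$ for every budget $q\ge2n$. Use $\refit(\sqrt{8n/q})$ if $q\ge\max\{32,2C_1\}n$, and $\ffit(n)$ otherwise. The next result shows that both rates are optimal.

\begin{theorem}\label{t:lower}
There is a constant $c_0>0$ such that the following holds for all sufficiently large $n$.
\begin{itemize}
\item[(a)] If $n\le q\le c_0n^{5/3}$, there is an $n$-node input graph on which every learner with at most $q$ queries has optimality factor at least $1+c_0\sqrt{n/q}$. This holds even for adaptive queries, and for each fixed $p\in(0,\frac14]$.
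\item[(b)] If $0\le s\le n$, there is an $n$-node input graph on which every learner with at most $n-1+s$ queries has optimality factor at least $c_0\log(2+n/(s+1))$.
\end{itemize}
\end{theorem}

The exponent $5/3$ cannot be increased. Spending half of the budget on uniformly random edges multiplies our mistake bound by $1-\lfloor q/2\rfloor/m$. This brings the factor below one once $q$ is a large multiple of $n^{5/3}$.

We now compare with Theorem~4 of \cite{cgvz13}, which has factor $\scO(k)$ at the budget $n-1+(\frac{n-1}k+1)^{3/2}$. At the same budget, Theorem~\ref{t:forest} gives $\scO\bigl(\log(2+k^3/n)\bigr)$, and Theorem~\ref{t:refit} gives $1+o(1)$ whenever $k=o(n^{1/3})$. At $k=n^{1/3}$ the factor drops from $\scO(n^{1/3})$ to a constant, while spanners and low-stretch trees give $\scO(\log n)$. The diameter bound also stated in \cite{cgvz13} comes from a breadth-first tree, and remains available when it is smaller. By Fact~\ref{f:lower}, on every graph with $m\ge n/\eps^3$ the $p$-stochastic mistake bound of \refit\ is within a factor $1+\scO(\eps)$ of the best possible for its budget, as $\eps\to0$.

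The algorithms of \cite{cgvz13} are deterministic, but a factor close to one requires a random query set. To see this, fix $E_0$ in a bipartite graph. Both constant labelings have $\Delta=0$, so a learner with a finite factor predicts both exactly. Starting from the positive labeling, flip exactly $E_0$ with probability $p$, and exactly $E\setminus E_0$ with probability $p$. In either case every prediction is wrong, so $\E M\ge2p(m-|E_0|)$.

\subsection{Complexity analysis and implementation}
All three algorithms run in expected polynomial time as described. For \refit\ we can do much better. We thin the graph at constant cost per edge, solve the two semidefinite programs with a solver for diagonally dominant linear systems, and predict with an embedding of dimension $\scO(1/\eps)$.

\begin{theorem}\label{t:time}
For every $0<\eps\le\frac12$ there is a learner that, on any input graph and any labeling, makes $\scO(n/\eps^2)$ queries, satisfies $\E M\le(1+\eps)\Delta$, and runs in expected time
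\[
\scO(m/\eps)+n\,(\eps^{-1}\log n)^{\scO(1)}~.
\]
This time includes selecting the queries and predicting all test labels.
\end{theorem}

For fixed $\eps$ this is $\scO(m)$ on all graphs with $m=\Omega(n^{3/2})$, which are those covered by the constant-factor theorem of \cite{cgvz13}. On very sparse graphs it exceeds the running time in \cite{cgvz13} by a polylogarithmic factor.

\section{Conclusions and open problems}
We have determined the worst-case optimality factor of active link classification at all budgets up to order $n^{5/3}$, and have shown that arbitrary labelings admit the same rates as $p$-stochastic ones. The results are theoretical: the constants have not been optimized and we report no experiments. It remains open whether \ffit\ can be implemented in nearly linear time, and whether adaptive queries can beat the bound of Theorem~\ref{t:lower}(b).

\section{Appendix with missing proofs}

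\begin{proof}[Proof of Lemma~\ref{l:sparse}]
Apply (S1) with $\bar R_e=r_e$ and a sufficiently large integer $K=\Theta(\log n)$. Redraw $g$ until $\frac12L_c\preceq L_g\preceq\frac32L_c$. A draw succeeds with probability at least $\frac12$, so the accepted one has $\E g_e\le2c_e$. Every kept edge has $g_e\ge1/(Kr_e)\ge1/(2KR_e)$.

We compute $K$ sparsifiers, retiring an edge once it has been used heavily. Put $U^0=0$. For $t=1,\dots,K$, let $g^t_e=g_e$ if $U^{t-1}_e\le4Kg_e$, and $g^t_e=0$ otherwise. Obtain $\omega^t$ from $g^t$ by (S2), and set $U^t=U^{t-1}+\omega^t$.

Each round has $L_{\omega^t}\preceq2L_g$. Also $g-g^t\le U^{t-1}/(4K)$ entrywise. Hence
\[
L_{\omega^t}\succeq L_{g^t}\succeq L_g-\frac{2(t-1)}{4K}L_g\succeq\tfrac12L_g\succeq\tfrac14L_c~.
\]
From $\omega^t_eb_eb_e^\top\preceq L_{\omega^t}\preceq3L_c$ we get $\omega^t_eR_e\le3$, and so $\omega^t_e\le6Kg_e$. An edge receives no further weight once its total exceeds $4Kg_e$. Therefore $U^K_e\le10Kg_e$.

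Output $w=4\omega^t$ for a uniformly random $t$. Then $L_w\succeq L_c$ and $\E w_e\le40\,\E g_e\le80c_e$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:dev}]
We first reduce from vectors to scalars, using power series in the manner of Krivine's proof of Grothendieck's inequality \cite{Kri79}. For $\rho\in[-1,1]$ let
\[
f_1(\rho)=\ln\frac{(1+\rho/3)(1-\rho/5)}{1-\rho/2},\qquad f_2(\rho)=\ln\frac1{1-\rho/2}~.
\]
Both vanish at $0$. Their coefficients of $\rho^t$, for $t\ge1$, are $(2^{-t}-(-3)^{-t}-5^{-t})/t$ and $2^{-t}/t$, and these are positive. Direct computation gives $f_1'(1)=f_2'(1)=1$, $e^{f_1(1)}=32/15$, $e^{f_2(1)}=2$, and $e^{f_1(\rho)}-e^{f_2(\rho)}=2\rho/15$. Thus
\begin{equation}\label{e:identity}
\rho=16\,e^{f_1(\rho)-f_1(1)}-15\,e^{f_2(\rho)-f_2(1)}~.
\end{equation}

Fix $u$ and put $\rho_{ij}=\ip{x_iu_i}{x_ju_j}$, so that $\delta_e(u)=(1-\rho_{ij})/2$. For $a=1,2$, the matrix $(f_a(\rho_{ij}))_{i,j}$ is positive semidefinite by the Schur product theorem. Let $z^a\in\R^V$ be a centered Gaussian vector with this covariance. Since $1-\rho^t\le t(1-\rho)$ on $[-1,1]$,
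\[
\E(b_e^\top z^a)^2=2\bigl(f_a(1)-f_a(\rho_{ij})\bigr)\le2f_a'(1)(1-\rho_{ij})=4\delta_e(u)~.
\]
So $\E\,(z^a)^\top L_cz^a\le4D_c(u)$. Moreover $\E\cos(b_e^\top z^a)=e^{f_a(\rho_{ij})-f_a(1)}$. With $\phi=1-\cos$, identity (\ref{e:identity}) becomes
\[
\delta_e(u)=8\,\E\phi(b_e^\top z^1)-\tfrac{15}2\,\E\phi(b_e^\top z^2)~.
\]
Let $\mu=\lambda/62$. Bounding the Gaussian averages by suprema gives, for every $u$ and every value of $\eta$,
\begin{equation}\label{e:scalar}
\sum_e\eta_e\delta_e(u)-\lambda D_c(u)\le8A_++\tfrac{15}2A_-,\qquad
A_\pm=\sup_{z\in\R^V}\Bigl[\pm\sum_e\eta_e\phi(b_e^\top z)-\mu z^\top L_cz\Bigr].
\end{equation}

We bound $A_\pm$ as offset Rademacher processes \cite{LRS15}. Let $\eta'$ be an independent copy of $\eta$, let $\xi=\eta-\eta'$, and let $\sigma_e$ be independent uniform signs. By Jensen's inequality and the symmetry of each $\xi_e$,
\[
\E A_\pm\le\E\sup_z\Bigl[\sum_e\sigma_e\xi_e\phi(b_e^\top z)-\mu z^\top L_cz\Bigr].
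\]
Now remove $\phi$ one edge at a time by the contraction argument of \cite{MZ03}. Condition on everything except $\sigma_e$, and let $J(z)$ collect all the other terms. Since $\phi$ is $1$-Lipschitz, the average over $\sigma_e$ is
\begin{multline*}
\tfrac12\sup_{z,z'}\bigl[J(z)+J(z')+\xi_e\bigl(\phi(b_e^\top z)-\phi(b_e^\top z')\bigr)\bigr]\\
\le\tfrac12\sup_{z,z'}\bigl[J(z)+J(z')+|\xi_eb_e^\top(z-z')|\bigr]
=\E_{\sigma_e}\sup_z\bigl[J(z)+\sigma_e\xi_eb_e^\top z\bigr].
\end{multline*}
The equality uses the symmetry between $z$ and $z'$. The vector $v=\sum_e\sigma_e\xi_eb_e$ lies in the range of $L_c$, and we obtain
\[
\E A_\pm\le\E\sup_z\bigl[v^\top z-\mu z^\top L_cz\bigr]=\frac{\E\,v^\top L_c^+v}{4\mu}=\frac{31}\lambda\sum_eR_e\,\E\eta_e^2~.
\]
Substitute this in (\ref{e:scalar}) and use $\frac{31}2\cdot31<481$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:refit}]
The bound on the queries holds by construction. Let $W=\{e:Z_e\ne Y_e\}$. By Theorem~\ref{t:fit}, $\E c(W)\le241\Delta$. Define
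\[
\eta_e=x_ix_j(c_eY_e-c'_eY'_e),\qquad\Xi=\sup_{v}\Bigl[\sum_e\eta_e\delta_e(v)-\eps D_c(v)\Bigr],
\]
where $v$ ranges over embeddings. Taking $v=x$ shows that $\Xi\ge0$. By (\ref{e:excess}) and the choice of $u$ in Line~4,
\[
\scL_{c,Y}(u)-\Delta=\scL_{c',Y'}(u)-\scL_{c',Y'}(x)+\sum_e\eta_e\delta_e(u)\le\eps\scL_{c',Y'}(x)+\Xi+\eps D_c(u)~.
\]
Fact~\ref{f:transfer} gives $D_c(u)\le\scL_{c,Y}(u)+\Delta$. Hence
\begin{equation}\label{e:main}
(1-\eps)\scL_{c,Y}(u)\le(1+\eps)\Delta+\eps\scL_{c',Y'}(x)+\Xi~.
\end{equation}

Condition on Line~1, and suppose first that $S$ is drawn once, with no size restriction. Outside $W$ we have $c'_e=c_e$ and $\eta_e=0$. On $W$,
\[
\eta_e=2c_eY_ex_ix_j\Bigl(1-\frac{\mathbb I\{e\in S\}}{\pi_e}\Bigr),\qquad\E c'_e=c_e(3-2\pi_e)~.
\]
So the $\eta_e$ are independent and centered. On $W$ they satisfy $R_e\E\eta_e^2=4c_e^2R_e(1/\pi_e-1)\le4\eps^2c_e$. Lemma~\ref{l:dev} gives $\E\Xi\le1924\,\eps\,c(W)$. Also, since $\E c'_eY'_e=c_eY_e$,
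\[
\E\scL_{c',Y'}(x)=\Delta+\tfrac12\sum_{e\in W}(\E c'_e-c_e)\le\Delta+c(W)~.
\]

We have $\sum_e\pi_e\le2n/\eps^2$, so a draw of $S$ is accepted with probability at least $\frac12$. Conditioning on acceptance therefore at most doubles the expectations of the nonnegative variables $\Xi$ and $\scL_{c',Y'}(x)$. Averaging over Line~1, the right side of (\ref{e:main}) has expectation at most $(1+\scO(\eps))\Delta$. Divide by $1-\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:forest}]
Fix positive rational edge lengths $\ell$, with shortest-path distance $d$. We first construct a forest with at most $1+6n/k$ trees such that
\begin{equation}\label{e:oracle}
\sum_e\ell_e\,\load(e)=\sum_f\ell(P_f)\le\alpha\sum_e\ell_e,\qquad\alpha=\scO(\log k)~.
\end{equation}
The roots are chosen as in \cite{TZ01}. The cells below are a variant of the cones of \cite{EEST08}, formed with the random shifts of \cite{MPX13}.

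\textbf{Roots.} Let $\scR_0$ contain one fixed node, and each other node independently with probability $1/k$. Call an ordered pair $(a,v)$ \emph{close} if $d(a,v)<d(v,\scR_0)$. If the nodes are listed by distance from $v$, every such $a$ precedes the first member of $\scR_0$. So the expected number of close pairs is at most $nk$. Form $\scR$ by adding to $\scR_0$ every node that occurs in more than $k^2$ close pairs. Then $\E(|\scR|-1)\le3n/k$. Redraw until $|\scR|\le1+6n/k$.

Put $h(v)=d(v,\scR)$ and $B(v)=\{a:d(a,v)<h(v)\}$. If $a\in B(v)$, then $(a,v)$ is close and neither node is in $\scR$. Hence $|B(v)|\le k^2$, and each node belongs to at most $k^2$ of the sets $B(v)$. Give each $v\notin\scR$ a parent $v^-$, the next node on a shortest path to $\scR$.

\textbf{Cells.} Draw $U$ uniformly from $[0,1)$. For $\tau\in\{2^{U+t}:t\in\mathbb Z\}$, define the layer $V_\tau=\{v:\tau\le h(v)<2\tau\}$, and let $d_\tau$ be the distance in the subgraph it induces. A node $a\in V_\tau$ is an \emph{entry} if $h(a^-)<\tau$. Each entry independently draws a shift $\beta_a\in[0,\tau)$ with density proportional to $e^{-\theta\beta}$, where $\theta=\ln(1+2k^2)/\tau$. A node $v\in V_\tau$ joins the cell of the entry of its layer that minimizes
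\[
\score_a(v)=h(a)+d_\tau(a,v)-\beta_a~.
\]
Ties have probability zero.

Following parents from $v$ leads to an entry whose score is at most $h(v)$. Since $\beta_a<\tau\le h(a)$, the winning entry $a$ satisfies $d_\tau(a,v)<h(v)<2\tau$. In particular $a\in B(v)$, so each cell has at most $k^2$ nodes. By the triangle inequality, $a$ also wins every node on a shortest path from $a$ to $v$ in the layer. Thus a nonempty cell is connected, contains its entry, and has radius less than $2\tau$ around it.

Given $U$, we claim that an edge $f=(i,j)$ inside $V_\tau$ joins different cells with probability at most $4\theta\ell_f$. Let $A$ be the set of entries of the layer that lie in $B(i)\cup B(j)$ and have finite $d_\tau$-distance to $i$. It has at most $2k^2$ elements, does not depend on the shifts, and contains both winners. If the winners differ, the two lowest scores at $i$ among $A$ are within $2\ell_f$ of each other. Fix $a\in A$ and all shifts but $\beta_a$. There is a threshold $b$ such that $a$ has the lowest score at $i$ among $A$ exactly when $\beta_a>b$. It does so with margin at most $2\ell_f$ only when $b<\beta_a\le b+2\ell_f$. On $[0,\tau)$ the density of $\beta_a$ at $\beta$ equals
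\[
\theta\Bigl(\Pr(\beta_a>\beta)+\frac1{2k^2}\Bigr).
\]
So this event has conditional probability at most $2\ell_f\theta\bigl(\Pr(\beta_a>b)+\frac1{2k^2}\bigr)$. Average over the other shifts and sum over $a\in A$. The probabilities of having the lowest score sum to one, which proves the claim.

\textbf{Trees.} Apply Theorem~\ref{t:tree} to the subgraph induced by each nonempty cell, rooted at its entry $a$, and add the edge $(a,a^-)$. Each cell is attached by one edge to a lower layer or to $\scR$. The result is a spanning forest with root set $\scR$. The edges $f$ with both ends in one cell contribute at most $C_0\log(2k^2)\sum_e\ell_e$ to (\ref{e:oracle}).

The forest path from $v$ to its root visits at most one cell in each layer. Crossing and leaving a cell of $V_\tau$ costs at most $2C_0\tau+2\tau$. Summing a geometric series, this path has length at most $Ch(v)$, where $C=4C_0+4$. Hence $\ell(P_f)\le C(h(i)+h(j))$ for every $f=(i,j)$.

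Assume $h(i)\le h(j)$, and recall that $h(j)\le h(i)+\ell_f$. If $h(i)\le\ell_f$, then $\ell(P_f)\le3C\ell_f$. Otherwise $\ell(P_f)\le3Ch(i)$. In this case $i$ and $j$ lie in different layers with probability at most $\log_2(h(j)/h(i))\le2\ell_f/h(i)$. They lie in different cells of one layer with probability at most $8\ln(1+2k^2)\ell_f/h(i)$, by the claim and $\tau>h(i)/2$. So the edges not contained in a cell contribute $\scO(\log k)\sum_e\ell_e$ in expectation. By Markov's inequality, an expected constant number of trials yields (\ref{e:oracle}).

\textbf{From lengths to loads.} The last step follows \cite{Rac08,AF09}. Start with $\ell\equiv1$ and run $N=\lceil m\ln(2m)\rceil$ rounds. In round $t$, find a forest satisfying (\ref{e:oracle}), with loads $\load_t(e)\le m$, and multiply each $\ell_e$ by $1+\load_t(e)/m$. The total length grows by a factor of at most $1+\alpha/m$ per round. Since $1+z\ge2^z$ on $[0,1]$, every edge satisfies
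\[
\frac{\ln2}m\sum_{t=1}^N\load_t(e)\le\ln m+\frac{N\alpha}m~.
\]
A uniformly chosen one of the $N$ forests has $\E\,\load(e)\le(1+\alpha)/\ln2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:forest}]
The forest has at most $n-1$ edges. If it has $\nu\ge2$ trees, Line~3 makes at most $C_1\nu\le2C_1(\nu-1)\le12C_1n/k<s+1$ queries, hence at most $s$. Each is answered by one query in $G$.

Call $f=(i,j)$ \emph{spoiled} if $f\in F$ or $P_f$ meets $F$. An unspoiled edge within one tree is predicted correctly. An unspoiled edge between trees with roots $a$ and $b$ has $y_i=x_ix_a$ and $y_j=x_jx_b$, so $Y^*_f=x_ax_b$. Thus the contracted multigraph has a two-clustering that violates only spoiled edges. A prediction of $Y_f$ in Line~3 is wrong exactly when that of $Y^*_f$ is. By Theorem~\ref{t:fit}, the expected number of mistakes given the forest is at most $241$ times the number of spoiled edges. Therefore
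\[
\E M\le241\sum_{e\in F}\bigl(1+\E\,\load(e)\bigr)=\scO(\log k)\,\Delta~.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
In this proof $x$ denotes the two-clustering from which the labels are generated. We draw it at random. A lower bound on the average over $x$ then holds for some fixed $x$.

\textbf{Part (a).} This is a standard biased-coin argument; see \cite{GHP26} for a related bound in correlation clustering. Take the complete bipartite graph with $a=\lfloor n/2\rfloor$ left nodes and $n-a$ right nodes. Let $x$ be uniform on the left and $+1$ on the right. Put $\gamma=\frac14\sqrt{a/q}\le\frac14$, and flip the labels independently with probability $p_0=\frac12-\gamma$. For small enough $c_0$, the assumption on $q$ implies $q\le\gamma m/2$.

Let $\beta_i$ be the posterior mean of $x_i$ for a left node $i$. The posterior remains a product measure under adaptive queries. Querying a new edge at $i$ returns $y\in\spin$ with probability $(1+2\gamma\beta_iy)/2$, and changes $\beta_i$ by $2\gamma y(1-\beta_i^2)/(1+2\gamma\beta_iy)$. This change has mean zero and variance
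\[
\frac{4\gamma^2(1-\beta_i^2)^2}{1-4\gamma^2\beta_i^2}\le4\gamma^2~.
\]
After all queries, $\sum_i\E\beta_i^2\le4\gamma^2q=a/4$, and so $\frac1a\sum_i\E|\beta_i|\le\frac12$. A test edge at $i$ is mispredicted with conditional probability at least $\frac12-\gamma|\beta_i|$. Hence
\[
\E M\ge\frac m2-\frac{\gamma m}2-\frac q2\ge p_0m+\frac{\gamma m}4\ge\Bigl(1+\frac\gamma2\Bigr)p_0m~.
\]
For $p\le\frac14\le p_0$, use this noise with probability $p/p_0$ and no noise otherwise. The assignment is $p$-stochastic, and $\E M\ge(1+\gamma/2)pm$.

\textbf{Part (b).} Let $r=\lfloor\log_4(n/(s+1))\rfloor-3$. If $r<2$, then $n/(s+1)$ is bounded, and the claim follows from the bound just proved with $q=2n$, after decreasing $c_0$. So assume $r\ge2$, which gives $s\le n/1024$. We show that the factor is at least $r/12$.

As in the lower bound for spanning trees \cite{AKPW95}, we use a graph with no short cycles. Start from a path on $n$ nodes. While two nodes of degree at most $3$ are at distance greater than $r$, join them. The final graph has maximum degree at most $4$, and all its cycles have more than $r+1$ edges. A ball of radius $r$ has at most $2\cdot4^r\le n/(32(s+1))$ nodes. All nodes of degree at most $3$ lie in one such ball, so $31n/16\le m\le2n$.

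Let $x$ be uniform. A learner with a finite factor makes no mistakes when $p=0$. Its query graph $H=(V,E_0)$ is therefore connected almost surely, since an edge between two components would be mispredicted with probability $\frac12$. Condition on $H$ and fix a spanning tree $T$ of it. Call the endpoints of the at most $s$ other edges of $H$ \emph{terminals}. Call a node \emph{special} if it is a terminal, or has degree at least $3$ in the smallest subtree of $T$ containing the terminals. There are at most $4s$ special nodes. At most $n/8$ nodes are within distance $r$ of them in $G$, and these nodes span at most $n/4$ edges. So at least $m-(n+s)-n/4\ge n/2$ test edges $(i,j)$ have an endpoint $i$ at distance greater than $r$ from every special node.

Fix such an edge and root $T$ at $i$. The node $j$ and all terminals have depth greater than $r$. For $1\le t\le r$, at most two subtrees rooted at depth $t$ contain terminals. Otherwise the median of three terminals in distinct subtrees would be a special node of depth less than $t$. If the depth-$t$ subtree containing $j$ has no terminal, let $S_t$ be its node set. Otherwise let $S_t$ be the union of the depth-$t$ subtrees that contain terminals. Then $j\in S_t$, $i\notin S_t$, and $S_t$ contains all terminals or none. So the set $K_t$ of edges of $H$ leaving $S_t$ consists of one or two tree edges between depths $t-1$ and $t$. The sets $K_1,\dots,K_r$ are disjoint.

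Take $p=1/(2r)$. Mark each edge independently with probability $2p$, and flip each marked edge with probability $\frac12$. Call a one-edge set $K_t$ \emph{ambiguous} if its edge is marked. Call a two-edge set $K_t$ ambiguous if exactly one of its edges is flipped. These events are independent, and each has probability at least $p$.

When some set is ambiguous, take the first such $K_t$ and transform the outcome as follows. Negate $x$ on $S_t$. If $|K_t|=1$, toggle the flip of its edge. If $|K_t|=2$, exchange the marks and flips of its two edges. This is a probability-preserving involution of the event that some set is ambiguous. It fixes all queried labels and negates $Y_{(i,j)}$. So $(i,j)$ is mispredicted with probability at least $\frac12(1-(1-p)^r)\ge\frac12(1-e^{-1/2})>\frac16$. Thus $\E M\ge n/12$, while $pm\le n/r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:time}]
It suffices to obtain the factor $1+\scO(\eps)$. We may assume that $n$ is large and $\eps\ge n^{-1/2}$, since otherwise we can query all edges. Here $\widetilde\scO$ hides powers of $\eps^{-1}\log n$, and \emph{with high probability} means with probability $1-n^{-C}$ for any desired constant $C$.

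We use three known routines on graphs with $m'$ edges and weights in $[1,n^{\scO(1)}]$. First, a symmetric diagonally dominant system can be solved to relative accuracy $\zeta$ in time $\widetilde\scO(m'\log(1/\zeta))$ \cite{ST14}. Second, in time $\widetilde\scO(m')$ one can map the nodes to $\R^\kappa$, with $\kappa=\scO(\log n)$, so that with high probability every squared distance is between one and two times the effective resistance \cite{SS11}. Third, (S2) takes time $\widetilde\scO(m')$ \cite{LS17}. Its success probability is amplified by running it with a better constant and testing the output by the power method.

\textbf{Part 1: minimizing the loss.} Consider a connected signed graph with $m'$ edges and weights $w_e\in[1,n^{\scO(1)}]$, and let $\opt=\min_u\scL_{w,Y}(u)$. We find in time $\widetilde\scO(m')$, with high probability, an embedding of dimension $\scO(1/\eps)$ and loss $(1+\scO(\eps))\opt$. The iteration is that of positive semidefinite programming solvers \cite{PTZ16,ALO16}, and the final projection is that of \cite{BOV10}.

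If some two-clustering violates no edge, return it. Otherwise let $B$ be the matrix with $(Bz)_e=\frac12\sqrt{w_e}(z_i-Y_ez_j)$, and let $Q=B^\top B$. This matrix is diagonally dominant, and an embedding with Gram matrix $X$ has loss $\tr(QX)$. Every node $i$ lies on a closed walk with negative sign product that has length at most $2n$ and uses each edge at most twice. Cauchy--Schwarz along this walk gives $z^\top Qz\ge z_i^2/(4n)$. So $\opt$ and the eigenvalues of $Q$ lie between $n^{-\scO(1)}$ and $n^{\scO(1)}$.

Let $a_i$ be the $i$th column of $BQ^{-1}$. For $y\in\R^V$ with $y\ge0$, define
\[
\Psi=\sum_iy_ia_ia_i^\top,\qquad\Phi=\ln\tr e^\Psi,\qquad P=e^{\Psi}/\tr e^\Psi~.
\]
Then $\operatorname{diag}(y)=B^\top\Psi B\preceq\Phi Q$. Pairing with an optimal Gram matrix gives $\|y\|_1\le\Phi\cdot\opt$.

Suppose we know a number $\lambda$ with $\frac{1+\eps}{1-\eps}\opt\le\lambda\le(1+\scO(\eps))\opt$. Put $K=(1+\ln m')/\eps$. Start with all $y_i$ equal to an inverse power of $n$ small enough that $\Psi\preceq I$. In each round, estimate every $a_i^\top Pa_i$ from above within a factor $1+\eps$. Multiply $y_i$ by $1+\eps/K$ whenever its estimate is at most $1/\lambda$.

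We claim that $\Phi\le K$ throughout. As long as this holds, the next increment $\Gamma$ of $\Psi$ satisfies $0\preceq\Gamma\preceq\eps I$, so $e^\Gamma\preceq I+(1+\eps)\Gamma$. By the Golden--Thompson inequality, $\Phi$ grows by at most $(1+\eps)\tr(P\Gamma)$. This is at most $(1+\eps)/\lambda$ times the growth of $\|y\|_1$. After the round we therefore have
\[
\Phi\le1+\ln m'+(1+\eps)\|y\|_1/\lambda\le\eps K+(1-\eps)\Phi~,
\]
which proves the claim by induction.

It follows that $y_i\le K\cdot\opt$, so each coordinate is updated $\scO(K\eps^{-1}\log n)$ times. After $N=\widetilde\scO(1)$ rounds, each has been updated in at most an $\eps$ fraction of them. The average $\bar P$ of the matrices $P_1,\dots,P_N$ then satisfies $\lambda a_i^\top\bar Pa_i\ge\frac{1-\eps}{1+\eps}$ for all $i$. Put
\[
X=\lambda\,\frac{1+\eps}{1-\eps}\,Q^{-1}B^\top\bar PBQ^{-1}~.
\]
Then $X_{ii}\ge1$. Since $BQ^{-1}B^\top$ is a projection and $\tr\bar P=1$, we also have $\tr(QX)\le(1+\scO(\eps))\opt$.

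Draw $d=\lceil1/\eps\rceil+5$ independent centered Gaussian vectors with covariance $X$. Let $v_i\in\R^d$ collect their $i$th coordinates, and set $u_i=v_i/\|v_i\|$. We have $\|u_i-Y_eu_j\|^2\le\|v_i-Y_ev_j\|^2/(\|v_i\|\|v_j\|)$. H\"older's inequality with exponents $2,4,4$ and the moments of the $\chi^2$ distribution give
\[
\E\|u_i-Y_eu_j\|^2\le(X_{ii}+X_{jj}-2Y_eX_{ij})\sqrt{\frac{d(d+2)}{(d-2)(d-4)}}~.
\]
So the expected loss is $(1+\scO(\eps))\opt$. The loss is never below $\opt$, so by Markov's inequality it is $(1+\scO(\eps))\opt$ with probability at least $\frac12$. We make $\scO(\log n)$ draws for each of the $\widetilde\scO(1)$ relevant powers $\lambda$ of $1+\eps$, giving all guesses the same time limit. We keep the embedding of least loss.

None of the dense matrices is formed. Multiplying a vector by $\Psi=BQ^{-1}\operatorname{diag}(y)Q^{-1}B^\top$ takes two solves with $Q$. Since $0\preceq\Psi\preceq KI$, we can apply $e^{\Psi/2}$ with error $n^{-C}$ using a Taylor polynomial of degree $\scO(K+\log n)$ and solves of accuracy $e^{-\scO(K+\log n)}$. This takes time $\widetilde\scO(m')$. A Johnson--Lindenstrauss projection with $\scO(\eps^{-2}\log n)$ rows then estimates $\tr e^\Psi$ and all $\|e^{\Psi/2}a_i\|^2$ at once. A Gaussian vector with covariance $X$ is a scalar multiple of $Q^{-1}B^\top\sum_tP_t^{1/2}g_t$, with independent standard Gaussian vectors $g_t$. Using the estimated traces here changes $X$ by a factor $1\pm\scO(\eps)$ in the semidefinite order. The additive errors are negligible for large $C$, because $\opt$ and, with high probability, all $\|v_i\|$ are at least $n^{-\scO(1)}$.

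Consequently \refit\ runs in time $\widetilde\scO(m')$ on graphs with weights $c_e\in[1,n^{\scO(1)}]$, and its final embedding has dimension $\scO(1/\eps)$. To keep the weights of Lemma~\ref{l:sparse} in this range, raise each nonzero $w_e$ to at least $c_e$. This adds at most $c_e$ to $\E w_e$ and affects only constants.

\textbf{Part 2: thinning the graph.} We compute upper bounds $\bar R_e\ge R_e$ at constant cost per edge. Linear-time sparsification of dense graphs appears in \cite{KLP16}, and the uniform sampling argument below is from \cite{CLM15}. Let $\Lambda$ be a sufficiently large fixed power of $\eps^{-1}\log n$. Let $H$ consist of a spanning tree and of each other edge independently with probability $1/\Lambda$. Write $R^H_e\ge R_e$ for the resistance in $H$ between the ends of $e$. The resistance $R^{H\cup\{e\}}_e$ is at least $\frac12\min\{1,R^H_e\}$, and is independent of whether $e\in H$. Since $\sum_{e\in H}R^H_e=n-1$, we get
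\[
\E\sum_{e\in E}\min\{1,R^H_e\}\le2\Lambda n~.
\]

Compute the resistance map of $H$ into $\R^\kappa$, and overlay a randomly shifted grid of side $(\kappa\Lambda)^{-1/2}$. Number the occupied grid cells by sorting. Set $\bar R_e=1/\Lambda$ if the ends of $e$ share a grid cell, and $\bar R_e=1$ otherwise. In both cases $\bar R_e\ge R_e$. The ends are separated with probability at most $\kappa\sqrt{2\Lambda\min\{1,R^H_e\}}$. By Cauchy--Schwarz,
\[
\E\sum_e\bar R_e\le m/\Lambda+2\kappa\Lambda\sqrt{mn}\le2m/\Lambda+\kappa^2\Lambda^3n~.
\]
Apply (S1) to $G$ with these bounds and sampling parameter $\Theta(\eps^{-2}\log n)$. This gives weights $g$, whose nonzero values lie in $[1,\Lambda]$. Run \refit\ on the graph weighted by $g$, and predict all test edges of $G$ with its final embedding $u$. By the choice of $\Lambda$, computing $u$ takes expected time $\scO(m)+\widetilde\scO(n)$. The predictions take time $\scO(m/\eps)$.

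\textbf{Part 3: mistakes.} With high probability the conclusion of (S1) holds both for $\sigma\equiv1$ and for $\sigma_e=Y_ex_ix_j$. The first makes the sampled graph connected. The second, together with (\ref{e:excess}), gives
\[
\scL_{1,Y}(u)-\Delta\le\scL_{g,Y}(u)-g(F)+\eps D_1(u)~.
\]
Suppose for now that no subroutine fails; formally, replace the output of any failed call by a valid one. Theorem~\ref{t:refit} bounds the conditional expectation of $\scL_{g,Y}(u)-g(F)$ by $\scO(\eps)g(F)$. We have $\E g(F)=\Delta$ and $D_1(u)\le\scL_{1,Y}(u)+\Delta$. So these runs contribute at most $(1+\scO(\eps))\Delta$ to $\E M$. All failure events together contribute at most $n^{-C}m\le\eps$, which is at most $\eps\Delta$ when $\Delta\ge1$.

To handle $\Delta=0$, we also query a spanning tree. If all queried labels agree with a two-clustering, we predict with that two-clustering. This does not alter a successful run, because both programs then have optimum zero on connected graphs and return the same predictions. Finally, a run that would exceed the query budget or a fixed polynomial time limit is stopped and predicts from the tree. This is one of the failure events above. The query bound thus always holds, and no mistakes are made when $\Delta=0$.
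\end{proof}

\end{document}
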